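# Step-Size Stability of the Last Iterate: An Exact Bound and Sharp Rates for Adaptive Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaipp, Gower and Taylor (2026) bound the last-iterate error of model-based stochastic methods in terms of a stability index. We replace their bound by the best possible one, which is exact for every schedule and every sequence of bounds on the index. We also extend it to NGN on all non-negative convex losses and strengthen it when the models are bounded below. We then determine the worst-case error of SPS and NGN on convex Lipschitz problems, up to absolute constants, for every non-increasing schedule. With linear decay, their error grows like $\alpha^{2/3}$ over a wide range of base step sizes $\alpha$, and like $\alpha^{1/3}$ under interpolation, whereas the error of SGD grows linearly. With a constant step size, their worst-case error does not tend to zero, even under interpolation.

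## 1. Introduction

The stochastic Polyak step size (SPS), the non-negative Gauss–Newton step (NGN) and stochastic proximal point (SPP) often tolerate learning rates at which SGD fails. Schaipp et al. (2026) explain this through a *stability index*. Their main theorem bounds the error of the last iterate by a weighted sum of these indices.

Three questions remain. First, is this the best bound that the indices allow? Second, does such a bound hold for NGN, whose model generally violates the assumptions? Third, can it be turned into a rate that shows an advantage over SGD? The last question is posed in the conclusion of their paper. We answer all three.

**Summary and contributions.**

- We prove a stronger last-iterate bound under weaker assumptions (Theorem 3.3). Given the step sizes, the initial distance and bounds on the indices, it equals the worst-case error (Theorem 3.4). The same proof gives the exact worst case of SGD on Lipschitz losses for any schedule (Corollary 4.1).
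- We find the worst-case error of SPS and NGN up to absolute constants, for every horizon, non-increasing schedule and level of the optimal loss (Theorem 4.2).
- Polynomial decay gives these two methods a polynomial advantage over SGD (Corollary 4.3). Without decay they lose this advantage, while SPP keeps it (Proposition 4.4).

**Limitations.** We treat only convex problems and report no experiments. Our hard instances are nonsmooth and depend on the horizon, as does their dimension. The constant in the lower bound for SPS and NGN is very small. For SPP we prove only upper bounds.

**Setup and background.** Let $f(x)=\mathbb E_s[f(x,s)]$, where each $f(\cdot,s):\mathbb R^d\to\mathbb R$ is convex. Let $x_\star$ be a minimizer with value $f_\star$. The starting point is deterministic and satisfies $\|x_1-x_\star\|\le D$, where $D>0$. The samples $s_t$ are i.i.d., and the step sizes $\alpha_1,\dots,\alpha_T>0$ are deterministic. We assume that all expectations below are finite.

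A model-based method computes
$$
x_{t+1}=\arg\min_y\ f_{x_t}(y,s_t)+\tfrac1{2\alpha_t}\|y-x_t\|^2. \tag{1}
$$
Its stability index $\delta_t$ is $f_t:=f(x_t,s_t)$ minus the minimum value in (1). The assumptions of Schaipp et al. are:

- **(A1)** Each model $f_x(\cdot,s)$ is convex.
- **(A2)** $f_x(\cdot,s)\le f(\cdot,s)$, with equality at $x$.

Let $g_t\in\partial f(x_t,s_t)$ be any subgradient chosen as a function of $s_1,\dots,s_t$. The linear model gives SGD, and the exact model gives SPP. Truncating the linear model at a lower bound $C_s\le\inf f(\cdot,s)$ gives SPS. Both SPS and NGN have the form $x_{t+1}=x_t-\tau_tg_t$, with
$$
\tau_t^{\rm SPS}=\min\Big\{\alpha_t,\frac{f_t-C_{s_t}}{\|g_t\|^2}\Big\},\qquad
\tau_t^{\rm NGN}=\frac{\alpha_t}{1+\alpha_t\|g_t\|^2/(2f_t)}.
$$
NGN requires non-negative losses, and we set $\tau_t^{\rm NGN}=0$ if $f_t=0$. Neither method moves if $g_t=0$.

Put $S_t=\sum_{i=t}^T\alpha_i$, and let $\Delta_t\ge\mathbb E[\delta_t]$. After telescoping with $\alpha_k/(S_kS_{k+1})=1/S_{k+1}-1/S_k$, Theorem 3.4 of Schaipp et al. reads
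$$
\mathbb E[f(x_T)]-f_\star\le\Omega_T^{\rm last}:=\frac{D^2}{2S_1}+\sum_{t<T}\frac{\alpha_t\Delta_t}{S_{t+1}}+\Delta_T. \tag{2}
$$

**Notation.** We write $\mathbb E_t$ for expectation given $s_1,\dots,s_{t-1}$, and $e_i$ for coordinate vectors. The Moreau envelope of $f$ is $\mathrm{env}^\mu(x)=\min_y f(y)+\|y-x\|^2/(2\mu)$, with $\mathrm{env}^0=f$.

## 2. Related Work

**Last-iterate bounds.** Bound (2) adapts Defazio et al. (2023) to the framework of Asi and Duchi (2019) and Davis and Drusvyatskiy (2019). Zamani and Glineur (2023) found the exact error of the deterministic subgradient method for constant steps, as well as an optimal schedule. Condat and Richtárik (2026) give exact bounds for proximal SGD with a smooth stochastic part and bounded variance. Our upper bound combines the moving comparison point of the former with the envelope potential of the latter, who trace it to an observation of Grimmer and Shen. Our first hard instance is a maximum of linear functions, as in Harvey et al. (2019) and Zamani and Glineur. We choose its coefficients by convex duality, which handles all schedules and index sequences at once.

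**Robustness to the learning rate.** Attia and Koren (2025) study projected SGD on a bounded domain with polynomial decay of degree $p$. They show that overestimating the step size by a factor $\rho$ costs only a factor $O(\rho^{1/(2p+1)})$. We borrow their idea of restarting the analysis at a late iterate. In place of a bounded domain, we use the distance control for lower-bounded models due to Asi and Duchi. The matching lower bound for SPS and NGN needs a new construction.

**Polyak-type steps.** For nonsmooth losses under interpolation, Loizou et al. (2021) prove an $O(T^{-1/2})$ rate for the average of the SPS iterates. Orvieto and Xiao (2024) analyze NGN on smooth losses. Orabona and D'Orazio (2025) give negative results for Polyak steps with inexact lower bounds. For constant steps and fixed dimension, Cesari and Colomboni (2026) show that model-based methods on $G$-Lipschitz losses have worst-case error of order $\min\{GD,D^2/(\alpha T)\}+\alpha G^2$. Their worst case does not restrict the optimal loss. Our lower bound also holds under interpolation with exact lower bounds.

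**Stochastic proximal point.** Schliserman and Koren (2026) prove near-optimal last-iterate rates for smooth SGD by comparing a trajectory with its time shifts. Proposition 4.4 adapts their argument and is included for comparison with SPS.

## 3. Theoretical Analysis

### 3.1. Upper Bound

We use only the two inequalities in the next lemma. Part (a) is contained in the analyses of Asi and Duchi and of Schaipp et al.

**Lemma 3.1.** (a) Under (A1)–(A2), for every $u\in\mathbb R^d$,
$$
\tfrac12\|x_{t+1}-u\|^2\le\tfrac12\|x_t-u\|^2-\alpha_t[f_t-f(u,s_t)]+\alpha_t\delta_t. \tag{3}
$$
If the models also satisfy $f_x(\cdot,s)\ge C_s$, then
$$
\delta_t\le f_t-C_{s_t}. \tag{4}
$$
(b) For non-negative convex losses, NGN satisfies (3), and (4) with $C_s=0$, if its index is defined as
$$
\delta_t:=\tfrac{\tau_t}2\big(1+\tfrac{\tau_t}{\alpha_t}\big)\|g_t\|^2.
$$

*Proof.* (a) The objective in (1) is $1/\alpha_t$-strongly convex and has minimum $f_t-\delta_t$. Evaluating it at $u$ and using (A2) gives (3). If the model is at least $C_{s_t}$, so is this minimum.

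(b) Since $(\alpha_t-\tau_t)f_t=\alpha_t\tau_t\|g_t\|^2/2$, we have
$$
\alpha_t\delta_t=(\alpha_t-\tau_t)f_t+\tfrac12\tau_t^2\|g_t\|^2.
$$
By convexity, $\frac12\|x_t-u\|^2$ increases in one step by at most $-\tau_tf_t+\tau_tf(u,s_t)+\frac12\tau_t^2\|g_t\|^2$. Now $\tau_tf(u,s_t)\le\alpha_tf(u,s_t)$ gives (3), and $\tau_t\|g_t\|^2\le2f_t$ gives (4). ∎

We use the index in (b) for NGN from now on. It is at most twice the one computed by Schaipp et al.

**Lemma 3.2.** Assume (3). If $\lambda\ge1$, then
$$
f(x_t)\le\mathrm{env}^{\lambda\alpha_t}(x_t)+\lambda\,\mathbb E_t\delta_t.
$$
If $\mu>0$ and $\lambda\ge\alpha_t/\mu$, then
$$
\mathbb E_t\,\mathrm{env}^{\mu}(x_{t+1})\le\mathrm{env}^{\mu+(2+\lambda)\alpha_t}(x_t)+\lambda\,\mathbb E_t\delta_t.
$$

*Proof.* Write $\alpha=\alpha_t$, $\bar\delta=\mathbb E_t\delta_t$ and $q(\nu)=\mathrm{env}^\nu(x_t)$. Take conditional expectations in (3), drop the left side and minimize over $u$. This gives $q(0)-q(\alpha)\le\bar\delta$. The function
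$$
q(\nu)=\sup_g\{\langle g,x_t\rangle-f^*(g)-\tfrac\nu2\|g\|^2\}
$$
is convex on $[0,\infty)$, where $f^*$ is the conjugate of $f$. Comparing slopes of chords gives
$$
q(\nu)-q(\nu')\le(\nu'-\nu)\bar\delta/\alpha\qquad\text{if }0\le\nu\le\nu'\text{ and }\nu'\ge\alpha. \tag{5}
$$
The choice $\nu=0$, $\nu'=\lambda\alpha$ proves the first claim.

For the second, put $\nu=(\mu+\alpha)^2/\mu$. Let $u$ attain the minimum defining $q(\nu)$, and let $v=(\mu u+\alpha x_t)/(\mu+\alpha)$. Applying (3) at $v$, and then convexity of $f$, we get
$$
\begin{aligned}
\mathbb E_t\,\mathrm{env}^\mu(x_{t+1})
&\le\big(1+\tfrac\alpha\mu\big)f(v)-\tfrac\alpha\mu f(x_t)+\tfrac1{2\mu}\|x_t-v\|^2+\tfrac\alpha\mu\bar\delta\\
&\le f(u)+\tfrac1{2\nu}\|x_t-u\|^2+\tfrac\alpha\mu\bar\delta
=q(\nu)+\tfrac\alpha\mu\bar\delta.
\end{aligned}
$$
Finish with (5) for $\nu'=\mu+(2+\lambda)\alpha=\nu+(\lambda-\alpha/\mu)\alpha$. ∎

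Given positive weights $\lambda_k,\dots,\lambda_T$, define
$$
\mu_T=\lambda_T\alpha_T,\qquad\mu_t=\mu_{t+1}+(2+\lambda_t)\alpha_t. \tag{6}
$$
Our bound is the value of the convex program
$$
\boxed{\ \Omega_k^\sharp(R):=\inf\Big\{\frac{R^2}{2\mu_k}+\sum_{t=k}^T\lambda_t\Delta_t\ :\ \lambda_T\ge1,\ \ \lambda_t\mu_{t+1}\ge\alpha_t\ \ (k\le t<T)\Big\}.\ } \tag{7}
$$

**Theorem 3.3 (Last-iterate bound).** Assume (3) and $\mathbb E\delta_t\le\Delta_t$ for all $t\le T$. If (4) holds, let $\epsilon\ge f_\star-\mathbb E C_s$. Otherwise let $\epsilon=\infty$. Then
$$
\mathbb E[f(x_T)]-f_\star\le\min_{1\le k\le T}\Omega_k^\sharp(R_k),\qquad R_k^2:=D^2+2\sum_{t<k}\alpha_t\min\{\Delta_t,\epsilon\}.
$$

*Proof.* We have $\mathbb E[\delta_t-f_t+f_\star]\le\min\{\Delta_t,\epsilon\}$. Hence (3) at $u=x_\star$ gives $\mathbb E\|x_k-x_\star\|^2\le R_k^2$. For feasible weights, apply the first part of Lemma 3.2 at time $T$ and the second at times $T-1,\dots,k$. This yields
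$$
\mathbb E f(x_T)\le\mathbb E\,\mathrm{env}^{\mu_k}(x_k)+\sum_{t=k}^T\lambda_t\Delta_t\le f_\star+\frac{R_k^2}{2\mu_k}+\sum_{t=k}^T\lambda_t\Delta_t.\qquad∎
$$

**Comparison with (2).** For any $\mu\ge\alpha_T$, take $\mu_T=\mu$ and $\lambda_t=\alpha_t/\mu_{t+1}$ for $t<T$. Then $\mu_t\ge\mu+2S_t-2\alpha_T$, so
$$
\Omega_k^\sharp(R)\le\frac{R^2}{2(\mu+2S_k-2\alpha_T)}+\sum_{t=k}^{T-1}\frac{\alpha_t\Delta_t}{\mu+2S_{t+1}-2\alpha_T}+\frac{\mu}{\alpha_T}\Delta_T. \tag{8}
$$
For $k=1$ and $\mu=\alpha_T$, this replaces each $S_t$ in (2) by $2S_t-\alpha_T$. Thus $\Omega_1^\sharp(D)<\Omega_T^{\rm last}$ whenever $T\ge2$. The ratio can be arbitrarily small: optimizing $\mu$ shows that $\Omega_1^\sharp(D)\to0$ as $\Delta_T\to0$, whereas $\Omega_T^{\rm last}\ge D^2/(2S_1)$.

### 3.2. Exactness

**Theorem 3.4 (Exact worst case).** Fix any positive numbers $D$, $\alpha_1,\dots,\alpha_T$ and $\Delta_1,\dots,\Delta_T$. Consider all problems and models that satisfy (A1)–(A2), $\|x_1-x_\star\|\le D$ and $\mathbb E\delta_t\le\Delta_t$. The supremum of $\mathbb E f(x_T)-f_\star$ over them equals $\Omega_1^\sharp(D)$. It is approached by deterministic problems in $\mathbb R^T$.

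*Proof.* By Theorem 3.3, only the lower bound is needed.

*Step 1: choosing the coefficients.* For $a_0,\dots,a_{T-1}\ge0$ and $b_1,\dots,b_{T-1}\ge0$, put $b_T=0$ and
$$
P_t=\sum_{i<t}a_i^2,\qquad V=Da_0+\sum_{t=1}^{T-1}\alpha_t(a_tb_t-P_t),\qquad W=\Delta_T-\tfrac{\alpha_T}2P_T.
$$
Maximize $V+W$ subject to $\frac{\alpha_t}2(P_t+b_t^2)\le\Delta_t$ for $1\le t\le T$. In the variables $a_i^2,b_t^2$, this is a concave program with a compact feasible set, and the constraints hold strictly at zero. So it has a maximizer and Lagrange multipliers, which we name $\lambda_1,\dots,\lambda_{T-1},\lambda_T-1\ge0$. With $\mu_t$ from (6), the Lagrangian is
$$
\sum_{t=1}^T\lambda_t\Delta_t+\Big[Da_0-\frac{\mu_1}2a_0^2\Big]+\sum_{t=1}^{T-1}\Big[\alpha_ta_tb_t-\frac{\mu_{t+1}}2a_t^2-\frac{\lambda_t\alpha_t}2b_t^2\Big].
$$
The maximizer also maximizes this expression over all $a,b\ge0$, with the same value. Boundedness forces $\lambda_t\mu_{t+1}\ge\alpha_t$, so the weights are feasible in (7). Each bracket in the last sum has maximum zero. Therefore
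$$
V+W=\frac{D^2}{2\mu_1}+\sum_t\lambda_t\Delta_t\ge\Omega_1^\sharp(D).
$$
With the convention $\alpha_0b_0:=D$, optimality in $a_i$ gives $a_i=\alpha_ib_i/\mu_{i+1}$. By (6),
$$
a_i\sum_{i<r<T}\alpha_r\le\alpha_ib_i\qquad(0\le i<T). \tag{9}
$$
If $T\ge2$, shrink all variables by a common factor close to one, and then increase $b_{T-1}$ slightly. This preserves feasibility and (9), ensures $b_{T-1}>0$, and changes $V+W$ arbitrarily little.

*Step 2: the instance.* Index coordinates by $0,\dots,T-1$, and define
$$
g_t=\sum_{i<t}a_ie_i-b_te_t,\qquad h(x)=\max\{0,\langle g_1,x\rangle,\dots,\langle g_T,x\rangle\}.
$$
Let $x_1=De_0$ and $x_{t+1}=x_t-\alpha_tg_t$ for $t<T$. Then $x_j[i]=0$ for $i\ge j$. For $i<j$, (9) gives
$$
x_j[i]=\alpha_ib_i-a_i\sum_{i<r<j}\alpha_r\ge0.
$$
It follows that $\langle g_t,x_j\rangle\le\sum_{i<j}a_ix_j[i]=\langle g_j,x_j\rangle$ for all $t$. Thus $h(x_j)=\langle g_j,x_j\rangle$, and in particular $h(x_T)=V$.

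Let $\chi(x)=W\,(x[T-1])_+/x_T[T-1]$ and $f=h+\chi$. This function is convex and non-negative, with $f(0)=0$ and $f(x_T)=V+W$. Also, $\chi(x_t)=0$ for $t<T$.

The iterates are distinct because $a_0>0$. Use the model $\langle g_t,\cdot\rangle$ at $x_t$ for $t<T$, the model $\langle g_T,\cdot\rangle+\chi$ at $x_T$, and $f$ itself elsewhere. These models satisfy (A1)–(A2) and generate the iterates above. For $t<T$ we have $\delta_t=\frac{\alpha_t}2(P_t+b_t^2)\le\Delta_t$. Since $\chi\ge0$, we also have $\delta_T\le W+\frac{\alpha_T}2P_T=\Delta_T$. ∎

> **Takeaway:** Under (A1)–(A2), no guarantee based only on $D$, $(\alpha_t)$ and $(\Delta_t)$ can improve on $\Omega_1^\sharp(D)$. Further gains need more information, such as the quantity $\epsilon$ in Theorem 3.3.

## 4. Model Choices

Fix $D,G>0$ and $0\le\epsilon<\infty$. Consider problems with non-negative, convex, $G$-Lipschitz losses such that $\|x_1-x_\star\|\le D$ and $f_\star\le\epsilon$. We take $C_s=0$, which for SPS can always be arranged by shifting the losses. In the terminology of Schaipp et al., $\epsilon$ bounds the interpolation constant plus the lower-bound estimation error. In particular, $\epsilon=0$ means interpolation with exact lower bounds.

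For a given method, let $\mathcal E$ be the supremum of $\mathbb E f(x_T)-f_\star$ over these problems, all dimensions and all subgradient choices. Proofs not given here are in Appendix A.

### 4.1. Linear Model (SGD)

**Corollary 4.1.** For every schedule, $\mathcal E^{\rm SGD}$ equals the value of (7) with $k=1$, $R=D$ and $\Delta_t=\alpha_tG^2/2$, after relaxing $\lambda_T\ge1$ to $\lambda_T>0$. Moreover, $\mathcal E^{\rm SPS}$ and $\mathcal E^{\rm SPP}$ are at most $\mathcal E^{\rm SGD}$, and
$$
\mathcal E^{\rm SGD}\ge\frac{G^2}2\Big(\sqrt{S_1^2+\textstyle\sum_{t<T}\alpha_t^2}-S_1\Big). \tag{10}
$$

*Proof.* All three models are $G$-Lipschitz, so $\delta_t\le\alpha_tG^2/2$. Also, $f\le\mathrm{env}^\mu+\mu G^2/2$ for every $\mu>0$. Using this at time $T$ in the proof of Theorem 3.3 gives the upper bounds.

For the lower bound, repeat the proof of Theorem 3.4 with $W$ replaced by $0$. The last multiplier is now $\lambda_T$, and it is positive because the Lagrangian is bounded. The resulting loss $h$ is $G$-Lipschitz with minimum zero, and the iterates are those of SGD.

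Finally, let $L=\sum_t\lambda_t\alpha_t$ for feasible weights. Then $\mu_{t+1}\le L+2S_1$, so $L(L+2S_1)\ge\sum_{t<T}\alpha_t^2$. The objective is at least $G^2L/2$, which gives (10). ∎

### 4.2. Truncated and Square-Root Models (SPS and NGN)

Define
$$
r_k^2=D^2+\sum_{t<k}\alpha_t\min\{\epsilon,\alpha_tG^2\},\qquad H_k=\sum_{t=k}^T\frac{\alpha_t^2}{S_t},
$$
$$
\boxed{\ \mathcal R=\min\Big\{Gr_T,\ \min_{1\le k\le T}\Big(\frac{r_k^2}{S_k}+G^2H_k\Big)\Big\}.\ }
$$

**Theorem 4.2 (Sharp rate).** For every schedule, SPS, NGN and SPP satisfy $\mathcal E\le3\mathcal R$. There is an absolute constant $c>0$ such that, for every non-increasing schedule, SPS and NGN satisfy $\mathcal E\ge c\mathcal R$. Three equally likely losses suffice for the lower bound.

*Proof of the upper bound.* Theorem 3.3 applies with $\Delta_t=\alpha_tG^2$, and then $R_k^2\le2r_k^2$. Lipschitz continuity and the distance estimate in its proof give $\mathcal E\le\sqrt2\,Gr_T$. Next, use (8) with $\mu=2H_k\ge2\alpha_T$. For $k\le t<T$ we have $H_k\ge\alpha_t^2/S_t+\alpha_T$, so
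$$
\mu+2S_{t+1}-2\alpha_T\ge2\big(\alpha_t^2/S_t+S_t-\alpha_t\big)\ge\tfrac32S_t.
$$
Thus $\mathcal E\le r_k^2/(2S_k)+\frac83G^2H_k$. ∎

The lower bound uses the fact that both methods give little weight to a sample whose subgradient is large relative to its loss. One loss can then move the iterate while a second, larger loss builds up almost unopposed. The two losses exchange roles repeatedly, and the error grows with each exchange.

**Corollary 4.3 (Polynomial schedules).** Let $T\ge2$, $p\ge0$ and $\alpha_t=\alpha\big(\frac{T+1-t}T\big)^p$. Put $B=D^2/(\alpha T)+\epsilon$, and suppose that $B\le\alpha G^2\le T^{2p+1}B$. Up to constants depending only on $p$, we have $\mathcal E^{\rm SGD}\gtrsim\alpha G^2$ and
$$
\mathcal E^{\rm SPS}\asymp\mathcal E^{\rm NGN}\asymp
\begin{cases}
(\alpha G^2)^{\frac{p+1}{2p+1}}\,B^{\frac p{2p+1}},&p>0,\\[4pt]
\alpha G^2\log\dfrac{eTB}{\alpha G^2},&p=0.
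\end{cases}
$$

For $\epsilon=0$ and a constant step $D/(G\sqrt T)\le\alpha\le D/G$, the error has order $\alpha G^2\log\big(eD^2/(\alpha G)^2\big)$. This does not depend on $T$. It is consistent with convergence on each fixed problem, because the hard problem changes with $T$.

> **Takeaway:** In the range of Corollary 4.3, SPS and NGN gain a polynomial factor over SGD at the last iterate only when the step size decays.

### 4.3. Exact Model (SPP)

**Proposition 4.4.** For a constant step size $\alpha$ and $B=D^2/(\alpha T)+\epsilon$,
$$
\mathcal E^{\rm SPP}\lesssim\frac{D^2}{\alpha T}+G\sqrt{\alpha B}\,\log^2(eT).
$$

For fixed $\alpha$ and $\epsilon=0$, the worst-case error of SPP therefore tends to zero, unlike that of SPS and NGN.

### 4.4. Summary

In the ranges of Corollary 4.3, the worst-case errors are as follows.

| Method | Constant schedule | Linear decay |
|---|---|---|
| SGD | $\gtrsim\alpha G^2$ | $\gtrsim\alpha G^2$ |
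| SPS, NGN | $\asymp\alpha G^2\log\frac{eTB}{\alpha G^2}$ | $\asymp(\alpha G^2)^{2/3}B^{1/3}$ |
| SPP | $\lesssim(\alpha G^2B)^{1/2}\log^2(eT)$ | $\lesssim(\alpha G^2)^{2/3}B^{1/3}$ |

## 5. Conclusion

We have found the exact last-iterate guarantee that bounds on the stability index provide. Adding a lower bound on the loss leads to sharp rates for SPS and NGN, and shows that their worst-case advantage over SGD depends on the schedule. The sharp rate of SPP for general schedules remains open, as do the rates of SPS and NGN near interpolation in fixed dimension.

## A. Auxiliary Lemmas and Missing Proofs

### A.1. Lower Bound in Theorem 4.2

Replacing $(f,\alpha_t,\epsilon)$ by $(f/G,G\alpha_t,\epsilon/G)$, we may assume $G=1$. Put $\rho_t=\alpha_t/S_t\le1$. The construction is contained in the following lemma.

**Lemma A.1.** Let the schedule be non-increasing. Suppose that $k\le T$ and $0<\ell\le r_k$ satisfy
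$$
\alpha_t\ge\ell\ \ (t<k),\qquad\alpha_t\le\ell\ \ (k\le t<T),\qquad\ell\sum_{k\le t<T}\alpha_t\le r_k^2.
$$
Let $I\subseteq\{k,\dots,T-1\}$ satisfy $\sum_{t\in I}\rho_t^2\le2$, and put $H_I=\sum_{t\in I}\alpha_t\rho_t$. Then SPS and NGN satisfy $\mathcal E\ge c_0(\ell+H_I)$ for an absolute constant $c_0>0$.

We first deduce the theorem. If $\alpha_kS_k>r_k^2$ for all $k$, then $\alpha_T>r_T$. The lemma then applies with $k=T$, $I=\emptyset$ and $\ell=r_T\ge\mathcal R$.

Otherwise, let $k$ be the first index with $\alpha_kS_k\le r_k^2$, and put
$$
\ell=\min\{\alpha_{k-1},\ r_k^2/S_k,\ r_k\},
$$
omitting the first entry if $k=1$. Then $\ell\ge\alpha_k$, so the conditions on $k$ and $\ell$ hold. Moreover, $\mathcal R\le2\ell+H_k$ in each of the three cases:

- If $\ell=r_k^2/S_k$, this follows from the definition of $\mathcal R$.
- If $\ell=\alpha_{k-1}$, then $r_{k-1}^2/S_{k-1}<\ell$ and $H_{k-1}\le\ell+H_k$.
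- If $\ell=r_k$, then $r_T^2\le r_k^2+\alpha_kS_k\le2\ell^2$.

Let $I=\{k,\dots,k'-1\}$, where $k'\le T$ is the first index with $\sum_{t\in I}\rho_t^2\ge1$. If there is none, take $k'=T$. In both cases $\sum_{t\in I}\rho_t^2\le2$. If $k'=T$, then $H_k=H_I+\alpha_T\le H_I+\ell$.

If $k'<T$, put $a=\alpha_{k'}$ and $\rho=\max_{t\in I}\rho_t$. Then $H_I\ge a\sum_{t\in I}\rho_t\ge a/\rho$ and $H_I\ge\rho^2S_{k'}$. Hence $S_{k'}/a\le(H_I/a)^3$, and
$$
H_{k'}\le\int_0^{S_{k'}}\min\{1,a/u\}\,du=a\Big(1+\log\frac{S_{k'}}a\Big)\le a\Big(1+3\log\frac{H_I}a\Big)\le3H_I.
$$
In all cases $\mathcal R\le4(\ell+H_I)$, which proves the lower bound. ∎

### A.2. Proof of Lemma A.1

The only property of SPS and NGN that we need is
$$
\tfrac12\min\{\alpha_t,f_t/\|g_t\|^2\}\le\tau_t\le\min\{\alpha_t,2f_t/\|g_t\|^2\}\qquad(g_t\ne0). \tag{11}
$$
Scaling positions, losses and step sizes by a common factor, we may assume $r_k=1$, so $\ell\le1$. It suffices to construct 2-Lipschitz losses. Indeed, replacing $f(x,s)$ by $f(2x,s)/4$ and halving $x_1$ halves all iterates and the Lipschitz constant. It divides the error and $f_\star$ by four.

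We will move a vector through a chain of orthogonal directions with a summable loss of length. This idea appears in Hundal's (2004) example for alternating projections.

**Step 1: a function whose subgradient path turns.** Identify $\mathbb R^2$ with $\mathbb C$. For $m\ge3$, define
$$
v_m(\vartheta)=e^{-m\vartheta}e^{\mathrm i\vartheta}\big(\tfrac1m-\mathrm i\big),\qquad
\Phi_m(\zeta)=\max\Big\{0,\max_{0\le\vartheta\le\pi/2}\langle v_m(\vartheta),\zeta\rangle\Big\}.
$$
In real coordinates,
$$
\langle v_m(\vartheta),(u,u')\rangle=e^{-m\vartheta}\big[(u/m-u')\cos\vartheta+(u+u'/m)\sin\vartheta\big].
$$
So $\Phi_m$ is convex, 2-Lipschitz and non-decreasing in $u$. It vanishes when $u\le0$ and $0\le u'\le m|u|$.

If $\zeta$ has argument $\psi\in[0,\pi/2]$, the derivative of $\langle v_m(\vartheta),\zeta\rangle$ in $\vartheta$ is $|\zeta|e^{-m\vartheta}(m+1/m)\sin(\psi-\vartheta)$. The maximum is therefore at $\vartheta=\psi$, and
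$$
\Phi_m(\zeta)=|\zeta|e^{-m\psi}/m,\qquad v_m(\psi)\in\partial\Phi_m(\zeta). \tag{12}
$$

**Step 2: the losses.** Let $m$ be a sufficiently large absolute constant. All constants in $O(\cdot)$ below are absolute and independent of $m$. For $j\ge0$, put
$$
m_j=(3/2)^jm,\qquad\ell_j=\ell e^{-14m_j},\qquad n_j=\lceil\ell^{-2}e^{16m_j}\rceil.
$$
Then
$$
n_{j+1}\ell_j^2\le2e^{-4m_j}. \tag{13}
$$
Let $J\ge0$ be maximal with $n_1+\dots+n_J\le(k-1)/2$. Divide the times $1,\dots,k-1$ into a *loading phase* followed by phases $J,J-1,\dots,1$, where phase $j$ has $n_j$ steps. The length $N$ of the loading phase satisfies $(k-1)/2\le N\le4n_{J+1}$. The times $k,\dots,T-1$ form the *final phase*.

The variable is $x=(w,y_0,\dots,y_{J-1},z)$, where $w,z\in\mathbb R^T$ are indexed from zero. We write $y_J:=\|w\|$ and $y=(y_0,\dots,y_J)$. Initially $w=De_0$ and all other coordinates vanish. Define
$$
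\phi_0=(y_0-2/m)_+,\qquad\phi_j=\Phi_{m_j}(y_j-2/m_j,\ y_{j-1}+2/m_j)\quad(1\le j\le J).
$$
These functions are convex in $x$. For $\phi_J$, this uses monotonicity in $y_J$. By Step 1,
$$
\phi_j=0\quad\text{whenever }|y_j|,|y_{j-1}|\le1/m_j. \tag{14}
$$
Here and below, conditions on negative indices are void.

Let $M(z)=\max_i(-z_i)_+$, $\beta=e^{-14m}/20$ and $c_t=\beta\rho_t/16$. The three equally likely losses are
$$
\begin{aligned}
f(x,0)&=M(z)+\sum_{j\text{ even}}\ell_j\phi_j+\sum_{t\in I}c_t(z_t)_+,\\
f(x,1)&=M(z)+\sum_{j\text{ odd}}\ell_j\phi_j,\\
f(x,2)&=M(w)+\epsilon.
\end{aligned}
$$
They are non-negative, convex and 2-Lipschitz. The origin minimizes each of them, and $f_\star=\epsilon/3$.

**Step 3: the subgradients.** We will maintain $w,z\ge0$, with $w_i=z_i=0$ for $i\ge t$ at time $t$. Then $M(w)=M(z)=0$, and $-be_t$ is a subgradient of $M$ at both points for every $b\in[0,1]$.

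For sample 2, use $b=\sqrt{\min\{\epsilon,\alpha_t\}/\alpha_t}$ during loading and $b=0$ afterwards. By (11), such a loading step sets
$$
w_t\in[\omega_t/2,\omega_t],\qquad\omega_t^2:=\alpha_t\min\{\epsilon,\alpha_t\}.
$$

For samples 0 and 1, the value of $b$ is specified below. Call a step *damped* if $b=1$. In that case $\|g_t\|\ge1$, so $\tau_t\le2f_t$. For a term $\phi_j$ or $(z_i)_+$ that vanishes, use the zero subgradient. Otherwise use (12) where it applies, and any subgradient elsewhere. The term $\phi_J$ acts radially on $w$ through the chain rule. We may therefore treat $y_J$ as an ordinary coordinate while it stays positive, which we verify below.

The losses 0 and 1 vanish at the origin, so their steps satisfy
$$
\|x_{t+1}\|^2\le\|x_t\|^2-2\tau_tf_t+\tau_t^2\|g_t\|^2\le\|x_t\|^2.
$$
Since $D^2+\sum_{t<k}\omega_t^2=1$, we get $\|x_t\|\le1$ and $\phi_j\le2$ throughout.

Say that the iterate is *ready at level $j$* if
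$$
y_j\ge1/10,\qquad|y_{j-1}|\le e^{-3m_j},\qquad y_i=0\ \ (i\le j-2).
$$
If a phase fails to produce the required readiness, we use arbitrary subgradients from then on and bound the error below by zero.

**Step 4: loading.** Damp every step with sample 0 or 1. While all $\phi_j$ with $j<J$ vanish, such a step moves $y$ by $O(\ell_J^2)$. By (13), these moves total $O(e^{-4m_J})$. By (14) and induction, those $\phi_j$ vanish during the whole phase. Also, $\phi_J$ acts only when $y_J>1/m_J$, so $y_J$ stays positive.

At the end of loading,
$$
y_J^2\ge X-O(e^{-4m_J}),\qquad X:=D^2+\tfrac14\sum_{t\le N}\omega_t^2\,\mathbf 1\{s_t=2\}.
$$
The $\omega_t$ are non-increasing and $N\ge(k-1)/2$, so $\mathbb EX\ge1/24$. As $X\le1$, we have $\mathbb P(X\ge1/48)\ge1/48$. On this event, $y_J\ge1/7$ and the iterate is ready at level $J$.

**Step 5: phase $j$.** Suppose that the iterate is ready at level $j\ge1$. Put
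$$
\zeta=(y_j-2/m_j)+\mathrm i(y_{j-1}+2/m_j),\qquad\psi=\arg\zeta.
$$
We always have $|\zeta|\le2$. The initial value $\zeta_0$ satisfies $|\zeta_0|\ge1/11$ and $1/(2m_j)\le\arg\zeta_0\le\pi/4$.

Until $\psi$ first reaches $\pi/2-1/m_j$, every draw of sample $j\bmod2$ is a *turning step*. In a turning step we choose $b$ so that $f_t/\|g_t\|^2=\ell$. All other steps with sample 0 or 1 are damped. We prove two claims by simultaneous induction over the steps:

- (i) All $\phi_i$ with $i\le j-2$ vanish throughout the phase.
- (ii) Until the turning ends, $|\zeta|\ge1/20$ and $0\le\psi\le\pi/2$.

Under these claims, (12) shows that at a turning step
$$
\ell_je^{-2m_j}\le f_t=O(\ell_j).
$$
Apart from its orthogonal component $-be_t$, the subgradient has squared norm $O(\ell_j^2)\le f_t/\ell\le1$. So the required $b\in[0,1]$ exists. Since $\alpha_t\ge\ell$, (11) gives $\ell/2\le\tau_t\le2\ell$. The term $\ell_j\phi_j$ then changes $\zeta$ to
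$$
\zeta\big(1+\kappa_t(\mathrm i-1/m_j)\big),\qquad\kappa_t=\tau_t\ell_je^{-m_j\psi}/|\zeta|,
$$
where
$$
\tfrac14\ell\ell_je^{-\pi m_j/2}\le\kappa_t\le40\,\ell\ell_j. \tag{15}
$$

We treat all other motion of $y$ as error. Each damped step contributes $O(\ell_{j-1}^2)$. In a turning step, the terms $\phi_{j+2},\phi_{j+4},\dots$ contribute $O(\ell\ell_{j+2})$. By (13) and the definitions, the total error in the phase is
$$
O(n_j\ell_{j-1}^2+n_j\ell\ell_{j+2})=O(e^{-4m_{j-1}}).
$$
Only this error affects $y_{j-2}$, and lower coordinates do not move. Thus $|y_{j-2}|\le e^{-3m_{j-1}}$, and (14) preserves (i).

Let $K$ be the sum of the $\kappa_t$ so far. By (15), $\sum\kappa_t^2=O(e^{-12m_j})$. Expanding the complex logarithm at each step gives
$$
\log\zeta=\log\zeta_0+(\mathrm i-1/m_j)K+O(e^{-4m_{j-1}}).
$$
The error term and each $\kappa_t$ are much smaller than $1/m_j$. Up to and including the end of the turning, the imaginary part therefore gives $0\le\psi\le\pi/2$ and $K\le2$. The real part gives $|\zeta|\ge|\zeta_0|(1-3/m_j)$. This preserves (ii). It also shows that $y_j\ge1/m_j$ during the whole phase.

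By Chebyshev's inequality, sample $j\bmod2$ is drawn at least $n_j/6$ times, except with probability at most $8/n_j$. In that case the turning ends within the phase, since otherwise (15) would give $K\ge e^{(2-\pi/2)m_j}/24>2$. After the turning ends, only the error moves $y$. Hence
$$
y_{j-1}^{\rm end}\ge y_j^{\rm start}-O(1/m_j).
$$

Since $\sum_j1/m_j=O(1/m)$, the losses over all phases total less than $1/7-1/10$. So each successful phase produces readiness at the next level. We conclude that $y_0\ge1/10$ at time $k$ with probability at least
$$
\frac1{48}-\sum_{j\ge1}\frac8{n_j}\ge\frac1{50}.
$$

It remains to check that $y_J$ stays positive after phase $J$ when $J\ge1$. Each later step with sample 0 or 1 before time $k$ has $\tau_t\le2\ell$. In the final phase, $\sum\tau_t\le1/\ell$. Only $\phi_J$ moves $y_J$, so the total later change is $O(\ell_Je^{16m_{J-1}}/\ell)=O(e^{-5m_{J-1}})$. This is less than $1/m_J$.

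**Step 6: the final phase.** Work on the event of probability at least $1/50$ just obtained. Since $\sum_{k\le t<T}\alpha_t\le1/\ell$, the vector $y$ moves by only $O(e^{-14m})$ in the final phase. Therefore $\phi_0\ge1/20$, and $f(x_t,0)\ge\beta\ell$ for all $k\le t\le T$.

Use $b=1$ for sample 0 and $b=0$ for sample 1. If $s_t=0$, then (11), $\alpha_t\le\ell$ and $\|g_t\|\le2$ show that the step sets $z_t\ge\beta\alpha_t/8$. For $t\in I$, later steps reduce $z_t$ by at most $c_tS_t=\beta\alpha_t/16$. No other coordinate of $z$ decreases. Thus $z\ge0$ is maintained, and
$$
3\big(f(x_T)-f_\star\big)\ge f(x_T,0)\ge\beta\ell+\frac{\beta^2}{256}\sum_{t\in I}\alpha_t\rho_t\,\mathbf 1\{s_t=0\}.
$$
The event depends only on $s_1,\dots,s_{k-1}$, so each indicator has conditional mean $1/3$. Taking expectations proves the lemma. ∎

### A.3. Proof of Corollary 4.3

The claim for SGD follows from (10), because $S_1\le\alpha T$ and $\sum_{t<T}\alpha_t^2\gtrsim\alpha^2T$.

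Let $\theta=(B/(\alpha G^2))^{1/(2p+1)}\in[1/T,1]$. By Theorem 4.2, it suffices to show that $\mathcal R\asymp\alpha G^2\theta^p$ for $p>0$, and $\mathcal R\asymp\alpha G^2\log(e\theta T)$ for $p=0$. With $n=T+1-k$,
$$
S_k\asymp\alpha T(n/T)^{p+1},\qquad
H_k\asymp\begin{cases}\alpha(n/T)^p,&p>0,\\ \alpha\log(en),&p=0.\end{cases}
$$
Since $r_k^2\le\alpha TB$, the choice $n=\lceil\theta T\rceil$ gives the upper estimate.

If $n>\theta T/2$, the term $G^2H_k$ gives the lower estimate. If $n\le\theta T/2$, then $k-1\ge T/2$. Together with $\epsilon\le\alpha G^2$, this implies $r_k^2\gtrsim\alpha TB$, and hence
$$
r_k^2/S_k\gtrsim\alpha G^2\theta^p\cdot\theta T/n.
$$
This suffices for $p>0$. For $p=0$, add $G^2H_k$ and use $\theta T/n+\log(en)\ge\log(e\theta T)$. Finally, $Gr_T\gtrsim\alpha G^2\theta^p\sqrt{\theta T}$, which is also at least of the required order. ∎

### A.4. Proof of Proposition 4.4

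We follow the time-shift argument of Schliserman and Koren (2026). Put $d_t^2=\mathbb E\|x_{t+1}-x_t\|^2$ and $\Psi_t=f_t-\delta_t$. Since the losses are non-negative, $d_t^2\le2\alpha\,\mathbb E\Psi_t$. Summing (3) at $u=x_\star$ gives
$$
\frac1n\sum_{j\le n}\mathbb E\Psi_j\le\frac{D^2}{2\alpha n}+\epsilon.
$$
Fix $t$ and let $B_t=D^2/(\alpha t)+\epsilon$. Choose $i\le\lceil t/2\rceil$ with $\mathbb E\Psi_i\le B_t$.

For a fixed sample $s$, let $x^+$ and $u^+$ be the proximal points of $x$ and $u$. Then $g:=x-x^+\in\alpha\,\partial f(x^+,s)$, and
$$
\begin{aligned}
\tfrac12\|x^+-u\|^2-\tfrac12\|x-u\|^2
&=\langle g,u^+-x^+\rangle+\langle g,u-u^+\rangle-\tfrac12\|g\|^2\\
&\le\alpha f(u^+,s)+\tfrac12\|u-u^+\|^2.
\end{aligned}
$$
For $u=x_i$ and a sample drawn at time $i$ or later, the right side has mean $\alpha\,\mathbb E\Psi_i$. Hence $\mathbb E\|x_{i+h}-x_i\|^2\le2\alpha hB_t$.

At time $i+h$, start a second trajectory from $x_i$ and give it the same subsequent samples as the first. It has the law of the first trajectory delayed by $h$ steps. Proximal maps are firmly nonexpansive, so the squared differences between the steps of the two trajectories sum to at most $\|x_{i+h}-x_i\|^2$. The triangle inequality in $L^2$ gives
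$$
\sum_{j=i}^{t-h}(d_{j+h}-d_j)^2\le2\alpha hB_t.
$$

Let $A_h$ be the mean of $d_{t-h+1},\dots,d_t$. If $2h\le t-i+1$, Cauchy–Schwarz gives $|A_h-A_{2h}|\le\sqrt{\alpha B_t}$. The largest power of two $h\le t-i+1$ is at least $t/4$, and for it $A_h^2\le\frac4t\sum_{j\le t}d_j^2\le8\alpha B_t$. Therefore
$$
d_t=A_1\le(3+\log_2t)\sqrt{\alpha B_t}.
$$
Finally, $\mathbb E\delta_t\le Gd_t$ and $B_t\le BT/t$. Insert these estimates into (2) and use $\sum_{t<T}\sqrt{T/t}\,/(T-t)=O(\log(eT))$. ∎
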